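# RESOLVENT-BASED SPARSE PARTIAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

The sparse predictor envelope model gives sparse partial least squares (SPLS) a population target. For this model, Zhu and Su (*Ann. Statist.* **48** (2020) 161–182) obtained a convergence rate that requires a well-conditioned predictor covariance and fewer predictors than observations. We remove both requirements. Suppose that at most $k$ of the $p$ standardized predictors are active and that the material eigenvalues are at least $\omega$. We construct a polynomial-time estimator with squared error of order $k\log(ep/k)/(n\omega^2)$, uniformly in the number of components. The immaterial covariance may be singular or have diverging eigenvalues, and no eigengap or restricted eigenvalue condition is needed. For normal data, a multistage version selects the active predictors at the optimal order of signal strength. We also determine the minimax risk. The estimator attains it when $\omega\ge1$. When $\omega<1$, it loses a factor $1/\omega$, and we match this loss with a lower bound for low-degree polynomials in an explicit range of sample sizes.

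*Key words and phrases.* Partial least squares, envelope model, collinearity, minimax rate, variable selection.

## 1. Introduction.

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^r$ from the regression

$$Y=\mu+\beta^T(X-\mu_X)+\varepsilon,\tag{1}$$

where $X$ has mean $\mu_X$ and covariance matrix $\Sigma$, and the error $\varepsilon$ is centered and uncorrelated with $X$.

Partial least squares (PLS) is designed for estimating $\beta$ from collinear predictors, and SPLS (Chun and Keleş (2010)) adds variable selection. Cook, Helland and Su (2013) identified the target of PLS as an envelope. Building on this, Zhu and Su (2020) proposed the envelope-based SPLS (E-SPLS) estimator. Their Theorem 4 states that a local minimizer of their objective function satisfies

$$\|\widehat\beta-\beta\|_F^2=O_p\{(p+s_0)\log(p)/n\},\tag{2}$$

where $s_0$ counts the nonzero off-diagonal entries of two precision matrices. Their Theorem 5 gives selection consistency when this rate tends to zero. Both theorems assume that the eigenvalues of $\Sigma$ and $\Sigma_{X|Y}$ are bounded away from zero and infinity. The guarantees therefore exclude both $p>n$ and strong collinearity.

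Other results cover parts of this ground. Under a restricted eigenvalue condition, the lasso and Slope attain the squared error $k\log(ep/k)/n$ without using the envelope (Bellec, Lecué and Tsybakov (2018)). Kelner et al. (2024) treat certain ill-conditioned designs, with a sample size at least quadratic in $k$. Zhang, Deng and Mai (2023) build high-dimensional envelopes from sparse estimates of leading eigenvectors, which must themselves be estimable. Cook and Forzani (2019) study PLS prediction without variable selection. Closest to our work, Castelli, Gannaz and Marteau (2023) bound the prediction error of SPLS with one component and a fixed design. Their bound has order $k\log(p)/n$ times a factor involving the largest eigenvalue of the active Gram matrix, under a minimal signal or restricted eigenvalue condition.

This article makes three contributions. First, we show that the sparse envelope structure can replace the restricted eigenvalue condition. A new estimator improves (2) to $k\log(ep/k)/n$ for any number of components, with no condition on the immaterial covariance beyond a bound on the scale of each predictor. Second, we obtain exact variable selection and an oracle property for the same covariance matrices. Third, we find how the minimax risk depends on the material eigenvalues, and we locate a computational barrier when they are small.

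Section 2 reviews the model. Section 3 constructs the estimator and states its properties, Section 4 treats optimality, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the text.

## 2. Review of the sparse envelope model.

### 2.1. *The model and its connection with PLS.*

The envelope $\mathcal E$ is the smallest $\Sigma$-invariant subspace containing the columns of $\beta$. It is the sum of the projections of $\operatorname{span}(\beta)$ onto the eigenspaces of $\Sigma$ (Cook, Li and Chiaromonte (2010)). Its dimension $d$ is the number of population PLS components. If $\Gamma$ and $\Gamma_0$ are orthonormal bases of $\mathcal E$ and $\mathcal E^\perp$, then

$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.\tag{3}$$

The material covariance $\Omega$ is positive definite. We allow the immaterial covariance $\Omega_0$ to be singular, and $\beta=\Sigma^+\Sigma_{XY}$ remains identified. We also allow $d=0$.

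Let $\gamma_j^T$ be row $j$ of $\Gamma$. As in Zhu and Su (2020), the active set is $\mathcal A=\{j:\gamma_j\ne0\}$. The *sparse envelope model* consists of (1), (3) and $|\mathcal A|\le k$, where $1\le k\le p$. An active predictor may have a zero row in $\beta$.

Methods based on sparsity alone can fail in this model. Let $X_1,X_2$ be independent standard normal variables, $X_3=(X_1+X_2)/\sqrt2$ and $\beta=(1,1,\sqrt2)^T$. Then $d=1$ and $\Omega=2$. If the first two entries of a coefficient vector are positive, a small move along $(-1,-1,\sqrt2)^T$ preserves the fit and lowers the $\ell_1$ norm. Every lasso solution is thus at distance at least 1 from $\beta$, for every sample size and every positive penalty.

### 2.2. *Notation and moment condition.*

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Z\|_{L_q}=(E\|Z\|^q)^{1/q}$. A subscript $j$ on a matrix denotes its $j$th row. The sample covariance matrices $S=S_X$ and $S_{XY}$ have divisor $n$. The positive constants $c,C,C_0$ are absolute, and $c,C$ may change between lines.

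**Condition (M).** There are $\nu,\tau>0$ and $K\ge1$ such that $\operatorname{tr}\Sigma_Y\le\tau^2$ and, for all $q\ge2$, $j\le p$ and $a\in\mathcal E$,

$$\|X_j-EX_j\|_{L_q}\le\nu\sqrt q,\qquad \|a^T(X-\mu_X)\|_{L_q}\le K\sqrt{q\,a^T\Sigma a},\qquad\|\varepsilon\|_{L_q}\le K\tau\sqrt q.$$

Normal data satisfy (M) with $K=1$ and $\nu^2=\max_j\Sigma_{jj}$. Put $L=\log(ep/k)$ and $\Lambda=\log(eK)$. All parameters may depend on $n$.

## 3. Resolvent-based SPLS.

### 3.1. *Formulation.*

Under (3), every population ridge coefficient is supported on $\mathcal A$, even when the ridge parameter is complex. We estimate several of these coefficients and combine them so that their biases cancel.

Fix $\rho>0$ and an integer $N\ge3$. For $l=1,\ldots,N$, let

$$\theta_l=\frac{(2l-1)\pi}{2N},\qquad z_l=\rho e^{i\theta_l},\qquad s_l=\sin\theta_l,\qquad w_l=(1-e^{2i\theta_l})^3.$$

Then

$$|w_l|=8s_l^3,\qquad s_l\ge1/N,\qquad |x-z_l|\ge s_l\max(x,\rho)\quad\text{for }x\ge0.\tag{4}$$

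Define

$$U_l=(\Sigma-z_lI)^{-1}\Sigma_{XY}=\Gamma(\Omega-z_lI)^{-1}\Omega\eta,$$

$$\beta_\rho=\frac1N\sum_{l=1}^N\operatorname{Re}(w_lU_l),\qquad V=\frac1{\sqrt N}\big(\operatorname{Re}(w_lU_l),\operatorname{Im}(w_lU_l)\big)_{l\le N}\in\mathbb R^{p\times2Nr}.\tag{5}$$

When $d\ge1$, let $\delta$ be the $d$th singular value of $V$.

**PROPOSITION 1.** *Assume that* (1) *and* (3) *hold.*

(a) *We have $\beta-\beta_\rho=\psi(\Sigma/\rho)\beta$, where $\psi(x)=(1-x^2)^3/(1+x^{2N})$.*

(b) *If $1\le d\le2N$, then $\operatorname{span}(V)=\mathcal E$, $\delta>0$ and $\|V_j\|\ge\delta\|\gamma_j\|$. The number $\delta$ depends only on $(\Omega,\eta,\rho,N)$. For fixed $(\Omega,\eta)$ and fixed $\rho<\lambda_{\min}(\Omega)$, it has a positive limit as $N\to\infty$.*

The bias of $\beta_\rho$ is therefore exponentially small in $N$ when $\Omega\succeq2\rho I$. The circle $|z|=\rho$ may pass through the spectrum of $\Omega_0$. The weights $w_l$ are small near the real axis, and they offset the instability there.

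Regard $\mathbb C^{p\times r}$ as a real space with inner product $\operatorname{Re}\operatorname{tr}(A^*B)$. Let $\lambda>0$ and $\lambda_l=\lambda/s_l^2$. Given a set $\mathcal T$ of unpenalized rows, define $\widehat U_l(\mathcal T)$ as the solution $U$ of

$$i\{(S-z_lI)U-S_{XY}\}+\lambda_lG=0,\qquad G\in\partial\sum_{j\notin\mathcal T}\|U_j\|.\tag{6}$$

The factor $i$ makes this equation strongly monotone with modulus $\rho s_l$, whatever the spectrum of $S$.

**PROPOSITION 2.** *Equation* (6) *has a unique solution. Put $a=\rho s_l/(\|S\|_{\rm op}+\rho)^2$. Consider the map that forms $U-ai\{(S-z_lI)U-S_{XY}\}$ and then replaces each row $u$ outside $\mathcal T$ by $(1-a\lambda_l/\|u\|)_+u$. Iterating this map reduces the distance to the solution by a factor $\epsilon$ in $O\{N^2(1+\|S\|_{\rm op}/\rho)^2\log(1/\epsilon)\}$ steps.*

Substituting $\widehat U_l(\mathcal T)$ into (5) gives $\widehat\beta(\mathcal T)$ and $\widehat V(\mathcal T)$. We call $\widehat\beta=\widehat\beta(\varnothing)$ the resolvent-based SPLS (R-SPLS) estimator. It does not use $d$. To estimate the envelope, let $\widehat\Gamma$ consist of $d$ leading left singular vectors of $\widehat V=\widehat V(\varnothing)$. Each iteration costs $O(p^2r)$ operations, so the computation is polynomial in $n,p,r,N$ and $\operatorname{tr}(S)/\rho$.

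The ingredients have several precedents. Equation (6) is a complex analogue of the elastic net equation (Zou and Hastie (2005)). Contour quadrature is a standard way to compute matrix functions (Hale, Higham and Trefethen (2008)), and weights that vanish where a contour meets the spectrum appear in Lorch (1950). Frostig et al. (2016) and Jin and Sidford (2019) compute principal component regression through ridge-type linear systems. Our use of these ideas rests on the common sparsity of the matrices $U_l$.

### 3.2. *Theoretical properties.*

Let $\Pi_\rho$ project onto the eigenspaces of $\Sigma$ with eigenvalues below $2\rho$.

**THEOREM 1.** *Assume that the sparse envelope model and* (M) *hold, $n\ge K^2\Lambda L$, $N\ge3+\log n$ and $\lambda\ge C_0\nu\tau\sqrt{\Lambda L/n}$. Then, for every $\rho>0$,*

$$E\|\widehat\beta-\beta\|^2\le2\|\Pi_\rho\beta\|^2+Ck\lambda^2/\rho^2,$$

$$E\|S^{1/2}(\widehat\beta-\beta)\|^2\le2\|\Sigma^{1/2}\Pi_\rho\beta\|^2+Ck\lambda^2/\rho.$$

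*Moreover, $E\|\widehat V-V\|^2\le Ck\lambda^2/\rho^2$. If $\delta>0$, then*

$$E\|\widehat\Gamma\widehat\Gamma^T-\Gamma\Gamma^T\|^2\le Ck\lambda^2/(\rho\delta)^2.$$

Theorem 1 bounds the errors of estimation, in-sample prediction and subspace estimation without any eigenvalue assumption. Its constants do not depend on $d$, $r$ or $\Omega_0$. Using $\log(ep)$ in place of $L$ in $\lambda$ avoids the need to know $k$. A lower bound on the material eigenvalues removes the bias terms.

**COROLLARY 1.** *Assume that the sparse envelope model holds with $\Omega\succeq\omega I$. Take $\rho=\omega/2$, $N\ge3+\log n$ and $\lambda=C_0\nu\tau\sqrt{\Lambda L/n}$.*

(a) *If* (M) *holds and $n\ge K^2\Lambda L$, then*

$$E\|\widehat\beta-\beta\|^2\le C\Lambda\,\frac{\nu^2\tau^2}{\omega^2}\,\frac{k\log(ep/k)}n.\tag{7}$$

(b) *Suppose, as in Theorem 4 of Zhu and Su* (2020), *that $\lambda_{\max}(\Sigma)$ and $1/\lambda_{\min}(\Sigma_{X|Y})$ are bounded, and that the standardized coordinates of $X$ and $\varepsilon$ are uniformly sub-Gaussian. Suppose also that $\operatorname{tr}\Sigma_Y=O(1)$ and $kL\log(ek)=o(n)$. Then* (a) *applies with constant $\nu,\tau,\omega$ and $K=O(\sqrt k)$, and it gives*

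$$E\|\widehat\beta-\beta\|^2=O\{kL\log(ek)/n\}.$$

Since $kL\le p$, the rate in (b) is never worse than (2). For bounded $k$, it gives consistency whenever $\log p=o(n)$. The factor $\log(ek)$ disappears when $K$ is bounded, as it is for normal data.

We turn to variable selection. By Theorem 1, keeping the rows with $\|\widehat V_j\|>t$ is selection consistent whenever $\min_{j\in\mathcal A}\|V_j\|\ge2t$ and $\sqrt k\lambda/\rho=o(t)$. To handle weaker signals, we adapt the multistage relaxation of Zhang (2013). Set

$$\mathcal T_0=\varnothing,\qquad\mathcal T_{m+1}=\{j:\|\widehat V_j(\mathcal T_m)\|>12\lambda/\rho\}.$$

For a set $\mathcal J$, let $\widetilde U_l(\mathcal J)$ equal $(S_{\mathcal J\mathcal J}-z_lI)^{-1}(S_{XY})_{\mathcal J}$ on $\mathcal J$ and zero elsewhere. Define $\widetilde\beta(\mathcal J)$ and $\widetilde V(\mathcal J)$ by (5). Thus $\widetilde\beta(\mathcal A)$ is the unpenalized oracle version of R-SPLS.

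**THEOREM 2.** *Assume that the sparse envelope model holds, $(X,Y)$ is normal, $\max_j\Sigma_{jj}\le\nu^2$ and $\operatorname{tr}\Sigma_Y\le\tau^2$. Let $0<\alpha\le1/2$ and $q=\log(2pN/\alpha)$. Assume further that $k+q\le cn$, $\lambda\ge C_0\nu\tau\sqrt{q/n}$ and*

$$\|V_j\|\ge32(1+\sqrt k\|\gamma_j\|)\lambda/\rho\qquad\text{for all }j\in\mathcal A.\tag{8}$$

*Then, with probability at least $1-\alpha$, we have $\mathcal T_m=\mathcal A$ and $\widehat\beta(\mathcal T_m)=\widetilde\beta(\mathcal A)$ for every $m>\log_2k$.*

Theorem 2 needs no irrepresentable condition. To interpret (8), let $\nu,\tau,\rho,\delta$ be of order one, $N\le p$ and $\alpha=1/p$. By Proposition 1(b), the conditions hold when $k\log p=o(n)$ and $\min_{j\in\mathcal A}\|\gamma_j\|$ exceeds a constant multiple of $\sqrt{\log(p)/n}$. The order $\sqrt{\log(p-k)/n}$ is necessary already for $\Sigma=I$, $r=1$ and $\Gamma=\beta$ (Wainwright (2009)).

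## 4. Statistical and computational limits.

Let $\mathcal P(k,\omega)$ be the class of normal distributions, possibly degenerate, that satisfy the sparse envelope model with

$$\max_j\Sigma_{jj}\le1,\qquad\operatorname{tr}\Sigma_Y\le1,\qquad\Omega\succeq\omega I.$$

The dimension $d$ is unrestricted. Since $\operatorname{tr}\Omega\le\operatorname{tr}\Sigma_{\mathcal A\mathcal A}\le k$, only $\omega\le k$ is of interest.

**THEOREM 3.** *Assume that $2\le k\le p$ and $0<\omega\le k/6$. Then, for all $n$ and $r$, and up to absolute constants,*

$$\inf_{\check\beta}\sup_{\mathcal P(k,\omega)}E\|\check\beta-\beta\|^2\asymp\frac1\omega\min\left\{1,\frac{k\log(ep/k)}{n\max(\omega,1)}\right\}.$$

The zero estimator has risk at most $1/\omega$. Whenever a smaller order is possible and $\omega$ is bounded away from zero, Theorem 3 shows that (7) is optimal in $n$, $p$, $k$ and $\omega$ jointly. For small $\omega$, our minimax estimator searches over subsets and improves on (7) by a factor $\omega$. The next result concerns this gap.

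Let $r=1$ and $\omega\le1$. Under $\mathbb Q$, the observations are drawn from $N(0,I_{p+1})$, so $\beta=0$. Under $\mathbb P$, first choose a set $\mathcal J$ of size $k$ uniformly and put $v=1_{\mathcal J}/\sqrt k$. Then draw centered normal observations with

$$\Sigma=I-(1-\omega)vv^T,\qquad\Sigma_{XY}=gv,\qquad\Sigma_Y=1,\qquad g^2=\min\left\{\frac\omega2,\frac{k\log p}{48n}\right\}.$$

Each of these normal distributions belongs to $\mathcal P(k,\omega)$, and $\|\beta\|^2=g^2/\omega^2$ under $\mathbb P$.

**THEOREM 4.** *Assume that $p\ge k^3$, and let $D\le n$ be a positive integer with $\sqrt{nD}\le k\log(p)/48$. Then every polynomial $f$ of the data of degree at most $2D$ satisfies*

$$(E_{\mathbb P}f-E_{\mathbb Q}f)^2\le2p^{-1/6}\operatorname{Var}_{\mathbb Q}(f).$$

Here $g^2/\omega^2\asymp\min\{1/\omega,\,kL/(n\omega^2)\}$, which is the better of the risk bounds for zero and R-SPLS. An estimator with maximal risk of smaller order would distinguish $\mathbb P$ from $\mathbb Q$ through its norm. Theorem 4 shows that low-degree polynomials cannot separate the two, and the match includes the logarithm.

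Such bounds are commonly taken as evidence of computational hardness (Kunisky, Wein and Bandeira (2022)), but they do not prove it. The use of a negative spike in sparse regression is due to Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). Theorem 4 adapts it to the envelope model and tracks the dependence on $\omega$.

## 5. Discussion.

In the sparse envelope model, accurate estimation requires only the material part of the predictors to be well behaved. The immaterial part may be arbitrarily collinear.

Our guarantees concern a new estimator, and we do not claim that E-SPLS attains them. The bounds scale with the total response variance rather than the error variance, and the tuning in Corollary 1 uses bounds on $\nu,\tau,K$ and $\omega$. The oracle in Theorem 2 discards the inactive predictors, so it need not achieve the fixed-$p$ asymptotic variance found by Zhu and Su (2020). For small $\omega$, the best polynomial-time rate outside the range of Theorem 4 is not settled here.

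## SUPPLEMENTARY MATERIAL

All estimators are translation invariant, so we take $X$ and $Y$ to be centered. We often use Minkowski's inequality in the form $\|Z\|_{L_q}^2\le\sum_a\|Z_a\|_{L_q}^2$, valid for $q\ge2$.

### A. Proofs of the propositions.

**Proof of Proposition 1.** (a) The numbers $e^{\pm i\theta_l}$ are the roots of $\zeta^{2N}=-1$. With $w(\zeta)=(1-\zeta^2)^3$ and $x>0$, write

$$\frac{w(\zeta)}{x-\zeta}=\frac{w(x)}{x-\zeta}-\frac{w(x)-w(\zeta)}{x-\zeta}.$$

The average of $1/(x-\zeta)$ over the roots is $x^{2N-1}/(1+x^{2N})$. The last fraction is a polynomial in $\zeta$ of degree $5<2N$, so its average is its constant term $\{w(x)-1\}/x$. Hence the average of $xw(\zeta)/(x-\zeta)$ is $1-\psi(x)$. Pair the conjugate roots and apply this identity to the eigenvalues of $\Omega/\rho$.

(b) Clearly $\operatorname{span}(V)\subseteq\mathcal E$. Suppose that $a\in\mathcal E$ and $a^TV=0$. Let $P_x$ denote the spectral projections of $\Sigma$. The rational function

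$$z\mapsto\sum_x\frac{x}{x-z}\,a^TP_x\beta,$$

where $x$ runs over the distinct eigenvalues of $\Omega$, vanishes at the $2N$ points $z_l,\bar z_l$. Each coordinate has a numerator of degree at most $d-1$, so the function vanishes identically. Thus $a^TP_x\beta=0$ for all $x$, which forces $a=0$.

The matrix $\Gamma^TV$ therefore has full row rank. It depends only on $(\Omega,\eta,\rho,N)$, and $V_j=\gamma_j^T\Gamma^TV$. Finally, $\|a^TV\|^2$ is a Riemann sum for

$$\frac1\pi\int_0^\pi|w(e^{i\theta})|^2\,\|a^T\Gamma(\Omega-\rho e^{i\theta}I)^{-1}\Omega\eta\|^2\,d\theta.$$

This quadratic form is positive definite on $\mathcal E$ by the same argument. ∎

**Proof of Proposition 2.** The thresholding step is the proximal map of $a\lambda_l\sum_{j\notin\mathcal T}\|U_j\|$. It is nonexpansive, and the fixed points of the full map are exactly the solutions of (6). The matrix $I-ai(S-z_lI)$ is normal. For an eigenvalue $x$ of $S$, the corresponding eigenvalue has squared modulus

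$$1-2a\rho s_l+a^2|x-z_l|^2\le1-\frac{\rho^2s_l^2}{(\|S\|_{\rm op}+\rho)^2}.$$

Apply the contraction principle and $s_l\ge1/N$. ∎

### B. Proofs of Theorem 1 and Corollary 1.

Put $\Xi_l=S_{XY}-(S-z_lI)U_l$.

**LEMMA 1.** *Under* (M), *for $2\le q\le2n/(K^2\Lambda)$,*

$$\|\Xi_{l,j}\|_{L_q}\le C\nu\tau s_l^{-1}\sqrt{\Lambda q/n}.$$

**Proof.** Let $\xi=Y-U_l^TX=\varepsilon+(\beta-U_l)^TX$. Since $E(X\xi^T)=-z_lU_l$,

$$\Xi_{l,j}^T=\frac1n\sum_{t=1}^n\{X_{tj}\xi_t-E(X_j\xi)\}-\bar X_j\bar\xi.\tag{9}$$

The real and imaginary parts of $\beta-U_l=-z_l(\Sigma-z_lI)^{-1}\beta$ have columns in $\mathcal E$. By (4), $\|\Sigma^{1/2}(\beta-U_l)\|\le\|\Sigma^{1/2}\beta\|/s_l$. Hence

$$\|\xi\|_{L_2}\le\tau/s_l,\qquad\|\xi\|_{L_m}\le2K\sqrt m\,\tau/s_l\quad(m\ge2).\tag{10}$$

Divide $X_j$ by $\nu$ and $\xi$ by $\tau/s_l$. For integers $m\ge2$, the Hölder and Cauchy–Schwarz inequalities give

$$\begin{aligned}E\|X_j\xi\|^m&\le(E\|\xi\|^2)^{1-1/\Lambda}\big(E\|\xi\|^{\Lambda(m-2)+2}|X_j|^{m\Lambda}\big)^{1/\Lambda}\\&\le(2K)^{m-2+2/\Lambda}(2m\Lambda)^{m-1+1/\Lambda}\le C^mm!\,\Lambda(K\Lambda)^{m-2}.\end{aligned}$$

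The last step uses $K^{1/\Lambda}\le e$.

We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko (1986)). If independent centered vectors satisfy $E\|Z_t\|^m\le m!\sigma^2b^{m-2}/2$ for all integers $m\ge2$, then

$$P\Big(\Big\|\sum_{t\le n}Z_t\Big\|\ge x\Big)\le2\exp\{-x^2/(2n\sigma^2+2bx)\}.$$

Integration gives $\|\bar Z\|_{L_q}\le C(\sigma\sqrt{q/n}+bq/n)$. The first term of (9) therefore has $L_q$ norm at most $C(\sqrt{\Lambda q/n}+K\Lambda q/n)$.

Since $q\le2n$, the same inequality gives $\|\bar X_j\|_{L_{2q}}\le C\sqrt{q/n}$ and $\|\bar\xi\|_{L_{2q}}\le CK\sqrt{q/n}$. The second term of (9) thus contributes at most $CKq/n$. The condition $K^2\Lambda q\le2n$ completes the proof. ∎

**LEMMA 2.** *Let $H_l=\widehat U_l(\varnothing)-U_l$ and*

$$b_l=2\lambda_l\sqrt k+\Big\{\sum_{j=1}^p(\|\Xi_{l,j}\|-\lambda_l/2)_+^2\Big\}^{1/2}.$$

*Then $\|H_l\|\le b_l/(\rho s_l)$ and $\|S^{1/2}H_l\|^2\le5b_l^2/(\rho s_l^2)$.*

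**Proof.** Drop the index $l$ from $H$ and $\Xi$. Equation (6) gives $i(S-z_lI)H=i\Xi-\lambda_lG$, so

$$i\{\|S^{1/2}H\|^2-z_l\|H\|^2\}=\operatorname{tr}\{H^*(i\Xi-\lambda_lG)\}.\tag{11}$$

The real part of the left side is $\rho s_l\|H\|^2$. All rows of $G$ have norm at most one. For $j\notin\mathcal A$ we have $U_{l,j}=0$, so the real inner product of $H_j$ and $G_j$ is $\|H_j\|$. Consequently,

$$\rho s_l\|H\|^2\le\sum_{j\in\mathcal A}(\|\Xi_j\|+\lambda_l)\|H_j\|+\sum_{j\notin\mathcal A}(\|\Xi_j\|-\lambda_l)\|H_j\|.$$

Adding $(\lambda_l/2)\sum_j\|H_j\|$ and applying Cauchy–Schwarz yields

$$\rho s_l\|H\|^2+\frac{\lambda_l}2\sum_j\|H_j\|\le b_l\|H\|.\tag{12}$$

This proves the first claim. Taking imaginary parts in (11) and using (12),

$$\|S^{1/2}H\|^2\le\rho\|H\|^2+\frac{3\lambda_l}2\sum_j\|H_j\|+b_l\|H\|\le\rho\|H\|^2+4b_l\|H\|.$$

The second claim follows. ∎

**Proof of Theorem 1.** Take $q=2L$ in Lemma 1. For large $C_0$, we have $\|\Xi_{l,j}\|_{L_q}\le\lambda_l/(2e)$. Thus

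$$E(\|\Xi_{l,j}\|-\lambda_l/2)_+^2\le(\lambda_l/2)^{2-q}E\|\Xi_{l,j}\|^q\le\lambda_l^2e^{-2L}\le k\lambda_l^2/p,$$

and $Eb_l^2\le9k\lambda^2/s_l^4$. Since $|w_l|=8s_l^3$, all powers of $s_l$ cancel in Lemma 2:

$$E\|w_lH_l\|^2\le576k\lambda^2/\rho^2,\qquad E\|w_lS^{1/2}H_l\|^2\le2880k\lambda^2/\rho.$$

Averaging over $l$, the first bound holds for $E\|\widehat V-V\|^2$ and $E\|\widehat\beta-\beta_\rho\|^2$. The second holds for $E\|S^{1/2}(\widehat\beta-\beta_\rho)\|^2$.

For the bias, note that $|\psi|\le1$ on $[0,\infty)$ and $|\psi|\le2^{6-2N}\le1/n$ on $[2,\infty)$. Since $\|\Sigma^{1/2}\beta\|\le\tau$, Proposition 1 gives

$$\|\beta_\rho-\beta\|^2\le\|\Pi_\rho\beta\|^2+\frac{\tau^2}{2\rho n^2},\qquad\|\Sigma^{1/2}(\beta_\rho-\beta)\|^2\le\|\Sigma^{1/2}\Pi_\rho\beta\|^2+\frac{\tau^2}{n^2}.\tag{13}$$

The last term in each bound can be omitted unless $\Omega$ has an eigenvalue of at least $2\rho$. In that case $2\rho\le\operatorname{tr}\Sigma_{\mathcal A\mathcal A}\le2k\nu^2$, so these terms are at most $Ck\lambda^2/\rho^2$ and $Ck\lambda^2/\rho$, respectively. Together with $ES\preceq\Sigma$, this proves the first two assertions.

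Finally, let $\widehat Q=I-\widehat\Gamma\widehat\Gamma^T$. The optimality of the truncated singular value decomposition gives $\|\widehat Q\widehat V\|\le\|\widehat V-V\|$. Therefore

$$\frac\delta{\sqrt2}\|\widehat\Gamma\widehat\Gamma^T-\Gamma\Gamma^T\|=\delta\|\widehat Q\Gamma\|\le\|\widehat QV\|\le2\|\widehat V-V\|.\qquad∎$$

**Proof of Corollary 1.** Part (a) follows from $\Pi_\rho\beta=0$. In (b), $\nu$ and $\tau$ may be taken constant. So may $\omega$, because $\Sigma\succeq\Sigma_{X|Y}$. Every $a\in\mathcal E$ has at most $k$ nonzero entries, so

$$\|a^TX\|_{L_q}\le\nu\sqrt{qk}\,\|a\|\le\nu\sqrt{k/\omega}\,\sqrt{q\,a^T\Sigma a}.$$

Also $\|\varepsilon\|_{L_q}^2\le\sum_a\|\varepsilon_a\|_{L_q}^2=O(q\tau^2)$. Thus (M) holds with $K=O(\sqrt k)$. ∎

### C. Proof of Theorem 2.

For normal data, the Helmert transformation gives $S=\mathbb X^T\mathbb X$ and $S_{XY}=\mathbb X^T\mathbb Y$, where $\sqrt n(\mathbb X,\mathbb Y)$ has $n-1$ independent rows distributed as $(X^T,Y^T)$.

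Let $\kappa_{\mathcal J}$ be the least $\kappa\ge1$ with $\Sigma_{\mathcal J\mathcal J}\preceq\kappa S_{\mathcal J\mathcal J}$. An $m\times h$ standard normal matrix $\mathbb G$ with $2\le h\le m-4$ satisfies

$$P\left(\|\mathbb G^+\|_{\rm op}\ge\frac{e\sqrt m}{m-h+1}\,t\right)\le t^{-(m-h+1)},\qquad t\ge1$$

(Halko, Martinsson and Tropp (2011), Proposition 10.4). Suppose that $n\ge10$ and $|\mathcal J|\le n/2$. Whiten $X_{\mathcal J}$ on the range of its covariance, and append independent columns until $h=\lfloor n/2\rfloor$. This gives $P(\kappa_{\mathcal J}\ge4e^2t)\le t^{-n/4}$ for $t\ge1$, and hence

$$\|\kappa_{\mathcal J}\|_{L_{n/8}}\le C.\tag{14}$$

Let $\mathbb Z=\mathbb X\Gamma$ and $\mathbb W=\mathbb X\Gamma_0\Gamma_0^T$. Write $\mathbb X_{\mathcal A}$ and $\mathbb W_{\mathcal A}$ for the columns in $\mathcal A$, and $W_j$ for column $j$ of $\mathbb W$. Define

$$R_l=(\mathbb X_{\mathcal A}\mathbb X_{\mathcal A}^T-z_lI)^{-1},\qquad F_{l,j}=W_j^TR_l\mathbb Y.$$

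**LEMMA 3.** *For normal data as in Theorem 2, if $q\ge2$ and $k+q\le cn$, then*

$$\|F_{l,j}\|_{L_q}\le C\nu\tau\sqrt{q/n}\,/(\rho s_l^2).$$

**Proof.** By (3) and normality, $\mathbb W$ is independent of $(\mathbb Z,\mathbb Y)$. Represent it as $n^{-1/2}\mathbb GB$, where $\mathbb G$ is standard normal and $B=(\Gamma_0\Omega_0\Gamma_0^T)^{1/2}$. Since $\Gamma$ is supported on $\mathcal A$ and $\mathbb W\Gamma=0$,

$$\mathbb X_{\mathcal A}\mathbb X_{\mathcal A}^T=\mathbb Z\mathbb Z^T+\mathbb W_{\mathcal A}\mathbb W_{\mathcal A}^T.$$

Thus $F_{l,j}$ is odd in $\mathbb G$ and has conditional mean zero given $(\mathbb Z,\mathbb Y)$.

Fix a column $y$ of $\mathbb Y$, and let $B_{\mathcal A}$ denote the columns of $B$ in $\mathcal A$. The derivative of $W_j^TR_ly$ with respect to $\mathbb G$, in a direction $\Delta$ with $\|\Delta\|=1$, is

$$n^{-1/2}\big\{B_j\Delta^TR_ly-W_j^TR_l(\Delta B_{\mathcal A}\mathbb X_{\mathcal A}^T+\mathbb X_{\mathcal A}B_{\mathcal A}^T\Delta^T)R_ly\big\}.$$

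We have $\|B_j\|\le\nu$ and $\|R_l\|_{\rm op}\le1/(\rho s_l)$. Moreover, $B_{\mathcal A}^TB_{\mathcal A}\preceq\Sigma_{\mathcal A\mathcal A}\preceq\kappa_{\mathcal A}\mathbb X_{\mathcal A}^T\mathbb X_{\mathcal A}$. By (4),

$$\|B_{\mathcal A}\mathbb X_{\mathcal A}^TR_l\|_{\rm op}\le\sqrt{\kappa_{\mathcal A}}\,\|\mathbb X_{\mathcal A}\mathbb X_{\mathcal A}^TR_l\|_{\rm op}\le\sqrt{\kappa_{\mathcal A}}/s_l.$$

The transposed matrix obeys the same bound. Hence the derivative has modulus at most

$$\frac{\|y\|(\nu+2\sqrt{\kappa_{\mathcal A}}\|W_j\|)}{\sqrt n\,\rho s_l^2}.\tag{15}$$

A smooth real function of a standard normal vector satisfies $\|f-Ef\|_{L_q}\le C\sqrt q\,\|\nabla f\|_{L_q}$ (Pisier (1986), Theorem 2.2). Apply this conditionally to the real and imaginary parts of $W_j^TR_ly$, and then integrate over $(\mathbb Z,\mathbb Y)$.

By Hölder's inequality, (14) and the moments of $\chi^2_{n-1}$, the numerator of (15) has $L_q$ norm at most $C\nu$ times the standard deviation of the response corresponding to $y$. Summing the squared bounds over the responses proves the lemma. ∎

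**Proof of Theorem 2.** By Lemmas 1 and 3 and Markov's inequality, with probability at least $1-2pNe^{-q}=1-\alpha$,

$$\|\Xi_{l,j}\|\le\lambda_l\quad\text{and}\quad\rho\|F_{l,j}\|\le\lambda_l\qquad\text{for all }l,j.$$

Work on this event, and abbreviate $\widetilde U_l=\widetilde U_l(\mathcal A)$ and $\widetilde V=\widetilde V(\mathcal A)$.

On $\mathcal A$, the difference $\widetilde U_l-U_l$ equals $(S_{\mathcal A\mathcal A}-z_lI)^{-1}\Xi_{l,\mathcal A}$. Its norm is therefore at most $\sqrt k\lambda_l/(\rho s_l)$. The active rows of $\widetilde U_l$ also equal $\mathbb X_{\mathcal A}^TR_l\mathbb Y$, and column $j$ of $\mathbb X$ is $\mathbb Z\gamma_j+W_j$. Hence, for $j\in\mathcal A$,

$$\widetilde U_{l,j}-U_{l,j}=\gamma_j^T\Gamma^T(\widetilde U_l-U_l)+F_{l,j}.$$

It follows that $\|\widetilde V_j-V_j\|\le8(1+\sqrt k\|\gamma_j\|)\lambda/\rho$. By (8), $\|\widetilde V_j\|\ge24\lambda/\rho$ on $\mathcal A$, while $\widetilde V_j=0$ elsewhere.

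Next let $\widetilde\Xi_l=S_{XY}-(S-z_lI)\widetilde U_l$. Its rows in $\mathcal A$ vanish. Since $\mathbb Y-\mathbb X\widetilde U_l=-z_lR_l\mathbb Y$, its other rows are $-z_lF_{l,j}$ and have norm at most $\lambda_l$.

For any $\mathcal T$, identity (11) holds with $H=\widehat U_l(\mathcal T)-\widetilde U_l$ and $\widetilde\Xi_l$ in place of $\Xi$. Consider the real part of its right side. Rows in $\mathcal A\cap\mathcal T$ contribute zero, and rows outside $\mathcal A\cup\mathcal T$ contribute at most zero. Each remaining row contributes at most $\lambda_l\|H_j\|$. Thus $\rho s_l\|H\|\le\lambda_l|\mathcal T\triangle\mathcal A|^{1/2}$, and

$$\|\widehat V(\mathcal T)-\widetilde V\|^2\le64(\lambda/\rho)^2|\mathcal T\triangle\mathcal A|.\tag{16}$$

Every $j\in\mathcal T_{m+1}\triangle\mathcal A$ satisfies $\|\widehat V_j(\mathcal T_m)-\widetilde V_j\|\ge12\lambda/\rho$. So (16) gives

$$|\mathcal T_{m+1}\triangle\mathcal A|\le\tfrac49|\mathcal T_m\triangle\mathcal A|.$$

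As $|\mathcal T_0\triangle\mathcal A|\le k$, we have $\mathcal T_m=\mathcal A$ for $m>\log_2k$. Then (16) gives $\widehat V(\mathcal T_m)=\widetilde V$, and hence $\widehat\beta(\mathcal T_m)=\widetilde\beta(\mathcal A)$. ∎

### D. Proof of Theorem 3.

*Upper bound.* The zero estimator has risk at most $1/\omega$. If $\omega\ge1$ and $kL\le n\omega$, then $L\le n$ and (7) applies. It remains to attain the risk $CkL/(n\omega)$ when $\omega<1$ and $kL\le cn$.

Take $\rho=\omega/2$, $N\ge3+\log n$ and $q=2kL$. Fix $\mathcal A'\supseteq\mathcal A$ of size $k$, and consider $\mathcal J\supseteq\mathcal A'$ with $|\mathcal J|\le2k$. Write $X_{\mathcal J}=\Sigma_{\mathcal J\mathcal J}^{1/2}X'$, where $X'=(\Sigma_{\mathcal J\mathcal J}^+)^{1/2}X_{\mathcal J}$ has covariance at most $I$. On $\mathcal J$,

$$\widetilde U_l(\mathcal J)-U_l=(S_{\mathcal J\mathcal J}-z_lI)^{-1}\Sigma_{\mathcal J\mathcal J}^{1/2}\,\Xi',$$

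where $\Xi'$ is the sample covariance of $X'$ and $\xi=Y-U_l^TX$ minus its population value. By (4), the matrix multiplying $\Xi'$ has operator norm at most $\sqrt{\kappa_{\mathcal J}/\rho}/s_l$.

Let $\zeta$ be a nonzero coordinate of $(\operatorname{Re}\xi,\operatorname{Im}\xi)$, scaled to have variance one. Write $X'=a\zeta+X''$, where $\|a\|\le1$ and $X''$ is independent of $\zeta$. The sample minus population covariance of $X'$ and $\zeta$ is distributed as

$$a(S_\zeta-1)+\sqrt{S_\zeta/n}\,X'',$$

with $nS_\zeta\sim\chi^2_{n-1}$ independent of $X''$. Its $L_{2q}$ norm is at most $C\sqrt{(k+q)/n}$. By (10) and Minkowski's inequality, $\|\Xi'\|_{L_{2q}}\le Cs_l^{-1}\sqrt{kL/n}$. Using (14) and $|w_l|=8s_l^3$, we obtain

$$\|\widetilde\beta(\mathcal J)-\beta_\rho\|_{L_q}\le C\sqrt{kL/(n\omega)}.$$

There are at most $e^{kL}=e^{q/2}$ such sets $\mathcal J$. The maximum $M$ of these errors therefore satisfies $EM^2\le CkL/(n\omega)$.

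We select a set by pairwise comparison, in the spirit of Lepski's method. For $|\mathcal K|=k$, put

$$\phi(\mathcal K)=\max_{\mathcal J\supseteq\mathcal K,\ |\mathcal J|\le2k}\|\widetilde\beta(\mathcal J)-\widetilde\beta(\mathcal K)\|,$$

and let $\widehat{\mathcal K}$ minimize $\phi$. Then $\phi(\widehat{\mathcal K})\le\phi(\mathcal A')\le2M$. Comparison with $\mathcal J=\widehat{\mathcal K}\cup\mathcal A'$ gives $\|\widetilde\beta(\widehat{\mathcal K})-\beta_\rho\|\le3M$. The bias bound (13) finishes this part.

*Lower bound.* We use a local packing of the kind used for sparse principal components by Vu and Lei (2013). Let $m=\lfloor k/2\rfloor$, so that $m\ge k/3\ge2\omega$. There is a set of $M_0\ge2$ vectors $u\in\{0,\pm m^{-1/2}\}^{p-m}$, each with $m$ nonzero entries, such that

$$\|u-u'\|^2\ge1/2\quad(u\ne u'),\qquad\log M_0\ge ckL.$$

This is the sparse Varshamov–Gilbert bound if $p-m\ge4m$. Otherwise, it is the ordinary bound applied to signs on $m$ coordinates (Massart (2007), Lemmas 4.10 and 4.7).

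For $0<\epsilon\le1$, put $v=(\sqrt{(1-\epsilon^2)/m}\,1_m^T,\ \epsilon u^T)^T$ and $\omega_0=\min(\omega,1/2)$. Let

$$\Sigma_v=\omega vv^T+\omega_0(I-vv^T),\qquad Y_1=v^TX/\sqrt{2\omega}+\varepsilon_1,$$

where $\varepsilon_1\sim N(0,1/2)$ is independent of $X$. Set the other responses to zero. The diagonal entries of $\Sigma_v$ are at most $\omega/m+1/2\le1$, so these distributions lie in $\mathcal P(k,\omega)$ with $d=1$. Their coefficients have squared distances of at least $\epsilon^2/(4\omega)$.

The Kullback–Leibler divergence for one observation is

$$\frac{(\omega-\omega_0)^2}{2\omega\omega_0}\{1-(v^Tv')^2\}+\frac{(v-v')^T\Sigma_v(v-v')}{2\omega}\le6\max(\omega,1)\epsilon^2.$$

Choose $\epsilon^2=\min[1,\log M_0/\{12n\max(\omega,1)\}]$. The divergences for the full sample are then at most $\frac12\log M_0$. Under this condition, Birgé's inequality (Massart (2007), Corollary 2.18) states that every rule for identifying $v$ has maximal error probability at least $1/(2e+1)$. Hence every estimator has maximal risk at least $c\epsilon^2/\omega$. ∎

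### E. Proof of Theorem 4.

We use the Hermite expansion method described by Kunisky, Wein and Bandeira (2022). Let $h_\alpha$ be the orthonormal Hermite polynomials under $\mathbb Q$. Let $c_\alpha(\Delta)$ be the mean of $h_\alpha$ when the $n$ observations follow $N(0,I+\Delta)$.

For one observation $Z$, we have $E\exp(x^TZ-\|x\|^2/2)=\exp(x^T\Delta x/2)$. So $c_\alpha$ vanishes for odd $|\alpha|$, and it is homogeneous of degree $|\alpha|/2$ otherwise. For small $t>0$, Parseval's identity and a Gaussian integral give

$$\sum_\alpha c_\alpha(\sqrt t\Delta)\,c_\alpha(\sqrt t\Delta')=\det(I-t\Delta\Delta')^{-n/2}.$$

Thus $\sum_{|\alpha|=2m}c_\alpha(\Delta)c_\alpha(\Delta')$ is the coefficient of $t^m$ on the right.

Let $\Delta,\Delta'$ correspond to independent draws $\mathcal J,\mathcal J'$. Put $h=|\mathcal J\cap\mathcal J'|$ and $u=v^Tv'=h/k$. The nonzero eigenvalues of $\Delta\Delta'$ are those of the square of

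$$\begin{pmatrix}-(1-\omega)&g\\g&0\end{pmatrix}\begin{pmatrix}u&0\\0&1\end{pmatrix}.$$

The eigenvalues $x_1,x_2$ of this product solve $x^2+(1-\omega)ux-g^2u=0$. They are real, and $x_1^2,x_2^2\le y:=2u^2+2g^2u$. For $m\le D\le n$, the coefficient of $t^m$ in $\{(1-tx_1^2)(1-tx_2^2)\}^{-n/2}$ is therefore at most

$$\binom{n+m-1}{m}y^m\le\frac{(2ny)^m}{m!}.$$

For $m\le D$, we have $(2m)!/m!\le(4D)^m$. Hence, for $a,b\ge0$,

$$\sum_{m\le D}\frac{(a+b)^m}{m!}\le e^b\sum_{m\le D}\frac{(4Da)^m}{(2m)!}\le\exp(b+2\sqrt{Da}).$$

With $a=4nu^2$ and $b=4ng^2u$, the exponent equals $4h(ng^2+\sqrt{nD})/k$, which is at most $h\log(p)/6$.

The moment generating function of the hypergeometric variable $h$ is at most that of a binomial variable with parameters $k$ and $k/p$ (Hoeffding (1963), Theorem 4). Since $p\ge k^3$,

$$\sum_{|\alpha|\le2D}(E_{\mathbb P}h_\alpha)^2\le Ep^{h/6}\le(1+kp^{-5/6})^k\le\exp(p^{-1/6})\le1+2p^{-1/6}.$$

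The term $\alpha=0$ equals one. Expanding $f-E_{\mathbb Q}f$ in the Hermite basis and applying Cauchy–Schwarz completes the proof. ∎

## REFERENCES

BELLEC, P. C., LECUÉ, G. and TSYBAKOV, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Statist.* **46** 3603–3642.

BUHAI, R.-D., DING, J. and TIEGEL, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

CASTELLI, L., GANNAZ, I. and MARTEAU, C. (2023). A non-asymptotic analysis of the single component PLS regression. arXiv:2310.10115.

CHUN, H. and KELEŞ, S. (2010). Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *J. R. Stat. Soc. Ser. B* **72** 3–25.

COOK, R. D. and FORZANI, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.* **47** 884–908.

COOK, R. D., HELLAND, I. S. and SU, Z. (2013). Envelopes and partial least squares regression. *J. R. Stat. Soc. Ser. B* **75** 851–877.

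COOK, R. D., LI, B. and CHIAROMONTE, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* **20** 927–1010.

FROSTIG, R., MUSCO, C., MUSCO, C. and SIDFORD, A. (2016). Principal component projection without principal component analysis. In *Proc. 33rd International Conference on Machine Learning*.

HALE, N., HIGHAM, N. J. and TREFETHEN, L. N. (2008). Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.* **46** 2505–2523.

HALKO, N., MARTINSSON, P. G. and TROPP, J. A. (2011). Finding structure with randomness. *SIAM Rev.* **53** 217–288.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

JIN, Y. and SIDFORD, A. (2019). Principal component projection and regression in nearly linear time through asymmetric SVRG. In *Adv. Neural Inf. Process. Syst.* **32**.

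KELNER, J. A., KOEHLER, F., MEKA, R. and ROHATGI, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

KUNISKY, D., WEIN, A. S. and BANDEIRA, A. S. (2022). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation* 1–50. Springer, Cham.

LORCH, E. R. (1950). Return to the self-adjoint transformation. *Acta Sci. Math. (Szeged)* **12** 137–144.

MASSART, P. (2007). *Concentration Inequalities and Model Selection. Lecture Notes in Math.* **1896**. Springer, Berlin.

PINELIS, I. F. and SAKHANENKO, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* **30** 143–148.

PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

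VU, V. Q. and LEI, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* **41** 2905–2947.

WAINWRIGHT, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55** 5728–5741.

ZHANG, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19** 2277–2293.

ZHANG, X., DENG, K. and MAI, Q. (2023). Envelopes and principal component regression. *Electron. J. Stat.* **17** 2447–2484.

ZHU, G. and SU, Z. (2020). Envelope-based sparse partial least squares. *Ann. Statist.* **48** 161–182.

ZOU, H. and HASTIE, T. (2005). Regularization and variable selection via the elastic net. *J. R. Stat. Soc. Ser. B* **67** 301–320.
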